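# Learning Which Features Consumers Use Together: A Sharp Threshold on the Size of Random Menus for Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Different consumers base their choices on different features. We consider a discrete choice model in which each consumer has their own bounded concave utility of $d$ continuous features, the distribution of utilities is arbitrary, and each consumer makes a single purchase. We ask which sets of features are used by the same people. Suppose that the items on a menu are drawn independently from a known log-concave density whose conditional densities are bounded above and below, and that the noise has a smooth, positive, log-concave density. We show that menus of $r+2$ items answer the question for sets of up to $r$ features. For fixed $r$ and fixed signal strength, $O(\log d)$ purchases find every set that matters to a given share of consumers and report no set that nobody uses. The menu size is sharp: with $r+1$ uniformly random items, testing even one given set can require order $d$ purchases. If utilities are only quasi-concave, the same is true with $2r$ items. As an application, suppose each group in a logit population has a common utility and one feature of its own. Then four alternatives suffice to find the features of every group and to estimate its utility at the rate of concave regression on those features.

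## 1. Introduction

People who choose an apartment or a job seldom weigh everything they are told about it, and they do not all ignore the same things. Suppose that rent and commute time each matter to half of a population. It may be that one half looks at rent and the other at the commute. It may also be that one half trades the two off and the other looks at neither. A list of relevant variables does not distinguish these markets. To understand how decisions are made, we need to know which features are used by the same people.

Qi, Xu and Lafferty study variable selection in the discrete choice model (DCM) with a nonparametric concave utility, building on the work of Xu, Chen and Lafferty (2016) on convex regression. They prove that, under boundary conditions, the population additive logit fit discards no relevant continuous feature. Their consumers share one utility of the items, and the additive consumer term cancels from the choice probabilities. They leave the grouping of consumers as an open direction and suggest multi-task learning (Birlutiu, Groot and Heskes, 2013), which ordinarily relies on several observations of each person.

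We let every consumer have a different concave utility, and we observe one purchase per consumer. The difficulty is cancellation, since the evidence contributed by one consumer can be erased by another with different tastes. We show that whether cancellation can be prevented is decided by the size of the menu. For bounded utilities, and for random menus and noise satisfying the log-concavity assumptions of Section 2, the results are as follows.

- With $r+2$ alternatives, an explicit bounded statistic has positive mean if some consumers use all of $r$ given features, and mean zero otherwise. The bounds on its mean do not depend on the dimension (Theorem 3.1). This gives a selection procedure with sample size logarithmic in $d$ (Theorem 4.1).
- In the logit model, one further alternative lets the statistic isolate a group with a common utility, provided that only this group uses all $r$ features. The utility can then be estimated at the rate of concave regression (Theorem 4.2).
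- With $r+1$ uniformly random alternatives, every method needs order $d$ purchases in the worst case. For quasi-concave utilities this remains true with $2r$ alternatives (Theorem 5.1).

Our question is known in choice modeling as attribute non-attendance. It is usually studied with parametric latent class models (Gilbride, Allenby and Brazell, 2006; Scarpa et al., 2009), whose conclusions are sensitive to the assumed distribution of tastes (Hess et al., 2013). Fox et al. (2012) identify the taste distribution when utilities are linear. The closest finite sample results we know are those of Mazumdar and Pal (2022), who build on Gandikota, Mazumdar and Pal (2021). They recover the supports of a finite mixture of sparse *linear* models by testing which coordinates occur together. For binary responses they assume Gaussian covariates and coefficients of a single sign. We adopt their reduction to joint occurrence, but allow nonlinear utilities, arbitrary signs and infinitely many types. Cherapanamjeri et al. (2025) show that three alternatives are necessary and sufficient to learn a correlated probit model on a fixed set of items. We know of no earlier menu size threshold for the joint use of features.

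The proof combines two observations. First, given the consumer and the utility of the chosen item, the rejected items are independent. A single purchase from $m$ items therefore estimates a polynomial of degree $m-1$ in quantities that belong to one consumer. Second, the bordered Hessian condition for convex preferences (Arrow and Enthoven, 1961) is a polynomial inequality of degree only $r+1$ in $r$ variables. By the theorem of Prékopa (1973), it survives averaging over the other $d-r$ features. Caplin and Nalebuff (1991) use Prékopa-type theorems to average over tastes. Here tastes are arbitrary and the averaging is over item features.

## 2. Discrete Choice Model

Items are points of $\mathcal X=[-1,1]^d$. A *population* is a distribution $\Pi$ on continuous concave functions $f:\mathcal X\to[0,B]$. A consumer with utility $f\sim\Pi$ sees a menu $X_1,\dots,X_m$ and chooses the item maximizing
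$$U_i=f(X_i)+\epsilon_i .$$
The items are iid with density $p$. The noise terms are iid with density $\phi$ and distribution function $\Phi$. The utility, the items and the noise are independent. We set $Y_i=1$ if item $i$ is chosen and $Y_i=0$ otherwise, and we write $R_1,\dots,R_{m-1}$ for the rejected items in their original order. The data are the menus and choices of $N$ independent consumers.

**Assumption 2.1.** *The density $p$ is known, positive and log-concave on $\mathcal X$, and $|\log p(\mathbf x)-\log p(\mathbf x')|\le\Lambda$ whenever $\mathbf x$ and $\mathbf x'$ differ in one coordinate.*

**Assumption 2.2.** *The density $\phi$ is positive, continuously differentiable and log-concave on $\mathbb R$. It need not be known.*

Both assumptions hold throughout. The first is natural for randomized surveys. It covers the uniform design, and also correlated centered Gaussians truncated to $\mathcal X$ whose precision matrices have bounded absolute row sums. For a set $A$ of $r$ features it gives
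$$2^{-r}e^{-r\Lambda}\le p(\mathbf x_A\mid\mathbf x_{-A})\le 2^{-r}e^{r\Lambda}. \tag{2.1}$$
The second assumption covers the logit and probit models. We impose no smoothness, monotonicity or sparsity on the utilities.

Let $S(f)$ be the set of features on which $f$ depends. Define the influences
$$I_k(f)=\mathbb E\,\mathrm{Var}\big(f(X)\mid X_{-k}\big),\qquad I_A(f)=\min_{k\in A}I_k(f),$$
where $X\sim p$ and $f$ is held fixed. Then $I_A(f)>0$ exactly when $A\subset S(f)$.

**Definition 2.1.** A nonempty set $A$ is *jointly used* if $\Pi(A\subset S(f))>0$. For $\varepsilon,\rho\in(0,1]$, it is *$(\varepsilon,\rho)$-strong* if $\Pi(I_A(f)\ge\varepsilon)\ge\rho$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $r,m,B,\Lambda$ and $\phi$.

## 3. Joint Faithfulness

Fix a set $A$ of $r$ features. We seek a statistic to which a consumer contributes a positive amount on average if they use all of $A$, and zero otherwise. Such contributions cannot cancel.

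### 3.1. Rejected Items as Repeated Measurements

For a utility $f$, a level $u\in\mathbb R$ and a bounded function $g$, write
$$\langle g\rangle_{f,u}=\int g(\mathbf x)\,\Phi(u-f(\mathbf x))\,p(\mathbf x)\,d\mathbf x,\qquad v_f(u)=\langle 1\rangle_{f,u}.$$
Thus $v_f$ is the distribution function of $f(X)+\epsilon$.

**Lemma 3.1.** *For bounded $g_1,\dots,g_{m-1}$,*
$$\mathbb E\prod_{i=1}^{m-1}g_i(R_i)=m\,\mathbb E_{f\sim\Pi}\int\prod_{i=1}^{m-1}\langle g_i\rangle_{f,u}\,dv_f(u).$$

To see this, note that each position of the chosen item contributes equally. Condition on $f$ and on $U_1=u$. The other items are then independent, and an item at $\mathbf x$ loses to item 1 with probability $\Phi(u-f(\mathbf x))$. The formula follows.

The product in Lemma 3.1 is formed *before* the average over consumers. Estimating products of distribution functions from comparisons among a few draws is a classical device in rank testing (Lehmann, 1951).

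### 3.2. The Bordered Hessian Statistic

We measure derivatives through integration by parts, as in Stoker (1986). For $\theta\in[-\tfrac12,\tfrac12]^A$ and $j,k\in A$, let
$$K_\theta(\mathbf x_A)=\prod_{k\in A}(1+\theta_kx_k)(1-x_k^2)^2,\qquad a_k=\frac{-\partial_kK_\theta(\mathbf x_A)}{p(\mathbf x_A\mid\mathbf x_{-A})},\qquad b_{jk}=\frac{\partial_j\partial_kK_\theta(\mathbf x_A)}{p(\mathbf x_A\mid\mathbf x_{-A})}.$$
For given $f,u,\theta$, put $v=v_f(u)$, $\alpha_k=\langle a_k\rangle_{f,u}$ and $\beta_{jk}=\langle b_{jk}\rangle_{f,u}$. For nonempty $T\subset A$, define the bordered determinant
$$D_T=-\det\begin{pmatrix}0&\alpha_T^\top\\ \alpha_T&\beta_T\end{pmatrix}=\alpha_T^\top\,\mathrm{adj}(\beta_T)\,\alpha_T ,$$
where $\beta_T$ is the principal submatrix and adj is the adjugate. Set $D_\emptyset=v$.

**Lemma 3.2.** *For every concave $f$ and all $u$, $\theta$ and $T$, we have $D_T\ge0$.*

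The determinant $D_A$ measures curvature of level sets, and flat level sets can still involve every feature. We therefore add terms that detect interactions. A *matching* $M$ is a possibly empty collection of disjoint pairs in $A$, and $T(M)$ is the set of unmatched features. Let
$$\Psi=\sum_M D_{T(M)}\prod_{\{j,k\}\in M}\beta_{jk}^2 . \tag{3.1}$$
This is a homogeneous polynomial of degree $r+1$ in $(v,\alpha,\beta)$. For $A=\{1,2\}$,
$$\Psi=\alpha_1^2\beta_{22}+\alpha_2^2\beta_{11}-2\alpha_1\alpha_2\beta_{12}+v\beta_{12}^2 .$$

To obtain a statistic, expand $\Psi$ into monomials and order the $r+1$ factors of each in a fixed way. Replace the $i$th factor, which is $v$, $\alpha_k$ or $\beta_{jk}$, by $1$, $a_k(\mathbf x_i)$ or $b_{jk}(\mathbf x_i)$ respectively. Then average over uniform $\theta$. Call the result $H_A(\mathbf x_1,\dots,\mathbf x_{r+1})$. By (2.1), it is bounded by a computable constant depending only on $r$ and $\Lambda$. For $m\ge r+2$, define
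$$\tau_A=\mathbb E\,H_A(R_1,\dots,R_{r+1}).$$

**Theorem 3.1.** (Joint Faithfulness) *Under Assumptions 2.1 and 2.2, let $|A|=r$ and $m\ge r+2$. For every $d$ and every population $\Pi$ of concave utilities with values in $[0,B]$,*
$$c\,\mathbb E_\Pi\big[I_A(f)^{5(r+1)}\big]\le\tau_A\le C\,\mathbb E_\Pi\big[I_A(f)^{1/2}\big].$$
*In particular, $\tau_A>0$ if $A$ is jointly used and $\tau_A=0$ otherwise.*

Lemma 3.2 and Theorem 3.1 are proved in Section 7. The theorem rules out false positives as well as false negatives, and it needs no boundary condition. The upper bound shows that the statistic is also stable: consumers who nearly ignore a feature of $A$ contribute nearly nothing.

## 4. Estimation Procedure

### 4.1. Finding the Groups

Fix $r\le m-2$ and $\delta\in(0,1)$. Let $\hat\tau_A$ be the sample mean of $H_A$, evaluated at the first $|A|+1$ rejected items of each purchase. Let $\bar H=\bar H(r,\Lambda)$ bound $|H_A|$ for all $|A|\le r$, and set
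$$\lambda=\bar H\sqrt{2\log(2d^r/\delta)/N}.$$

**Feature Stage:** Compute $\hat S=\{k:\hat\tau_{\{k\}}>2\lambda\}$.

**Group Stage:** Output $\hat{\mathcal A}=\{A\subset\hat S:\ 1\le|A|\le r,\ \hat\tau_A>2\lambda\}$.

The procedure has no smoothing parameter. It does not use $B$, $\phi$ or the number of consumer types.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, let $m\ge r+2$. With probability at least $1-\delta$:*

1. *Every set in $\hat{\mathcal A}$ is jointly used.*
2. *$\hat{\mathcal A}$ contains every $(\varepsilon,\rho)$-strong set of size at most $r$, provided that*
$$N\ge C\rho^{-2}\varepsilon^{-10(r+1)}\log(2d/\delta). \tag{4.1}$$
3. *$|\hat S|\le C\sqrt N\,\mathbb E_\Pi|S(f)|$.*

The procedure evaluates the functions $H_A$ at most $N(d+|\hat S|^r)$ times. When consumers use few features on average, part 3 shows that it avoids a search over all $d^r$ sets.

The next statement converts joint use into groups. Such combinatorial reductions appear in Mazumdar and Pal (2022).

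**Corollary 4.1.** *Suppose the population consists of $G$ groups, each of share at least $\rho$. Suppose every consumer in group $g$ has $S(f)=S_g\ne\emptyset$ and $I_{S_g}(f)\ge\varepsilon$, and that no $S_g$ contains another. If $m\ge r+2$ and (4.1) holds, then with probability at least $1-\delta$ the family $\hat{\mathcal A}$ determines $S_1,\dots,S_G$ in each of the following cases:*

- *(a) every $S_g$ has at most $r$ elements;*
- *(b) $G\le r$;*
- *(c) $r=2$, and every group has a private feature that no other group uses.*

Utilities may differ arbitrarily within a group, subject to these conditions.

### 4.2. Estimating the Utility of a Group

The function $H_A$ can also serve as a filter that removes, in expectation, all consumers who do not use all of $A$. We spend $r+1$ items on the filter and two on a comparison. Let $\sigma(t)=1/(1+e^{-t})$ and $\Delta g=g(X_1)-g(X_2)$, and define the loss
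$$\ell_g=-H_A(X_3,\dots,X_{r+3})\,\big[Y_1\log\sigma(\Delta g)+Y_2\log\sigma(-\Delta g)\big].$$
Given a set $S$ of $s$ features, take a smallest $N^{-2/(s+4)}$-net in $L^2([-1,1]^S)$ of the concave functions with values in $[0,B]$, with its centers in that class. Let $\hat f$ minimize the sample mean of $\ell_g$ over this net.

**Theorem 4.2.** *Consider the logit model under Assumption 2.1, with $|A|=r$ and $m\ge r+3$. Suppose $A$ is $(\varepsilon,\rho)$-strong. Suppose all consumers who use all of $A$ have the same utility $f_*$ up to additive constants, and that $S(f_*)=S$. Then*
$$\mathbb E\,\mathrm{Var}_X\big(\hat f(X)-f_*(X)\big)\le C'N^{-4/(s+4)} .$$
*The constant $C'$ depends only on $r,m,s,B,\Lambda,\varepsilon,\rho$, and not on $d$ or on the rest of the population.*

This is the minimax rate of bounded concave regression on an $s$-dimensional cube (Han and Wellner, 2016). In case (c) of Corollary 4.1, the private features are recovered along with the supports. If each group has a common utility and the noise is logit, we may then take $A$ to be one private feature. Four alternatives thus suffice to find all the groups and to estimate each utility at this rate. The proofs are in Section 8.

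## 5. Smaller Menus

We now show that no method can work in general with a smaller random menu. Let $A=\{1,\dots,r\}$.

**Theorem 5.1.** *Let $r\ge2$, let $p$ be uniform, and let $\phi$ be any known density satisfying Assumption 2.2. There are positive constants $B,\varepsilon,C$, depending only on $r$ and $\phi$, such that for every $d\ge r+2$ there are populations $\Pi_0,\Pi_1$ with the following properties.*

1. *Every utility is concave, takes values in $[0,B]$ and depends on at most $r+2$ features.*
2. *The set $A$ is not jointly used under $\Pi_0$, and is $(\varepsilon,2^{1-r})$-strong under $\Pi_1$.*
3. *For every $m\le r+1$, the laws of $N$ purchases under $\Pi_0$ and $\Pi_1$ are within total variation distance $C\sqrt{N/d}$.*

*If "concave" is weakened to "quasi-concave", there are such populations for which part 3 holds for every $m\le2r$.*

By Theorem 3.1 and Hoeffding's inequality, the two concave populations can be told apart with a number of purchases that does not depend on $d$ once $m=r+2$. Removing one item from the menu raises this number to order $d$ at least. For example, a survey with three uniformly random options cannot in general tell, with $o(d)$ respondents, whether two features are used by the same people. A survey with four options can.

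The case $r=1$ is elementary. An equal mixture of the utilities $1+x_1$ and $1-x_1$ chooses each item of a pair with probability $\tfrac12$, exactly as a constant utility does.

Designing the menus, instead of drawing them at random, can save at most two items.

**Proposition 5.1.** *For $d\ge r+1$, there are two populations of concave utilities with the same choice probabilities on every menu of fewer than $r$ items, such that $A$ is jointly used in one and not in the other.*

The proofs are in Section 9.

## 6. Discussion

For bounded concave utilities and random menus from a known log-concave design, $r+2$ is the smallest menu size at which the joint use of $r$ features can be learned from $o(d)$ single purchases. The rejected items take the place of repeated observations of a consumer. Concavity nearly halves the number of them that convex preferences alone would require.

Our upper bounds need continuous features and a known design. The population theorem of Qi, Xu and Lafferty needs neither, although it concerns a single utility. We have not optimized the powers of $\varepsilon$, and the constants grow quickly with $r$, $m$ and $B$. The estimator of Theorem 4.2 searches a net and is not computationally efficient. We do not estimate the shares of the groups or separate groups with nested supports. For designed menus, the exact threshold between $r$ and $r+2$ remains open.

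## 7. Proof of Theorem 3.1

We use Prékopa's theorem: integrating a log-concave function over some of its variables gives a log-concave function. In particular, convolution preserves log-concavity.

In this section $x$ ranges over $[-1,1]^A$, and $Z$ has the marginal law of $X_{-A}$. Fix $f,u,\theta$ and put $F(x)=\mathbb E_Z\,\Phi(u-f(x,Z))$. The denominators in $a_k$ and $b_{jk}$ cancel the conditional density, so
$$\alpha_k=-\int F\,\partial_kK_\theta\,dx,\qquad \beta_{jk}=\int F\,\partial_j\partial_kK_\theta\,dx. \tag{7.1}$$

*Proof of Lemma 3.2.* The function $1-\Phi$ is log-concave and decreasing, and $u-f$ is convex. Hence $1-\Phi(u-f)$ is log-concave. The density of $Z$ is log-concave too. By Prékopa's theorem, $1-F$, extended by zero outside the cube, is log-concave.

The kernel $K_\theta$, extended by zero, is log-concave and has a Lipschitz gradient. It follows that
$$g(y)=\int_{[-1,1]^A}(1-F(x))\,K_\theta(x-y)\,dx$$
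is log-concave and twice continuously differentiable, with $g(0)>0$. The first and second derivatives of $K_\theta$ integrate to zero, so (7.1) gives $\nabla g(0)=-\alpha$ and $\nabla^2g(0)=-\beta$. Log-concavity at the origin then reads
$$\tilde\beta:=\beta+\alpha\alpha^\top/g(0)\succeq0 .$$
Adding multiples of the first row of the bordered matrix to the other rows replaces $\beta_T$ by $\tilde\beta_T$ and leaves the determinant unchanged. Hence $D_T=\alpha_T^\top\mathrm{adj}(\tilde\beta_T)\alpha_T\ge0$, because the adjugate of a positive semidefinite matrix is positive semidefinite. □

*Proof of Theorem 3.1.* Let $\bar\Psi_f(u)$ be the average of $\Psi$ over $\theta$. By Lemma 3.1,
$$\tau_A=m\,\mathbb E_{f\sim\Pi}\int\bar\Psi_f(u)\,v_f(u)^{m-r-2}\,dv_f(u). \tag{7.2}$$
By Lemma 3.2, every term of (3.1) is nonnegative.

*Step 1: the upper bound.* Fix $k\in A$. Both $\partial_kK_\theta$ and $\partial_j\partial_kK_\theta$ integrate to zero in $x_k$. Thus $a_k(X)$ and $b_{jk}(X)$ are orthogonal to every bounded function of $X_{-k}$. Subtracting $\Phi(u-\mathbb E[f\mid X_{-k}])$ from $\Phi(u-f)$ and using that $\Phi$ is Lipschitz, we get
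$$|\alpha_k|,\ |\beta_{jk}|\le C\,I_k(f)^{1/2}.$$
Every monomial of $\Psi$ contains one of these factors, and its other factors are bounded. So $\Psi\le CI_A(f)^{1/2}$, and (7.2) gives the upper bound.

*Step 2: curvature at low levels.* The function $(\log\phi)'$ is nonincreasing and is positive at some point $t_0$. Hence $\phi'\ge\kappa$ on $[t_0-1-B,t_0]$ for some $\kappa>0$. From now on let $u\in\mathcal U=[t_0-1,t_0]$.

Let $g:[-1,1]\to[0,B]$ be continuous and concave. Then $h=\Phi(u-g)$ is convex, and almost everywhere
$$h''=\phi'(u-g)\,g'^2-\phi(u-g)\,g''\ge\kappa g'^2 .$$
Let $\omega$ be a polynomial that is nonnegative on $[-1,1]$, with $\omega=\omega'=0$ at $\pm1$. Two integrations by parts give
$$\int_{-1}^1\omega''h=\int\omega\,dh'\ge\kappa\int_{-1}^1\omega\,g'^2 . \tag{7.3}$$
The boundary terms vanish because $(1-|t|)h'(t)$ is bounded.

For $k\in A$, let $w_k=\prod_{l\in A\setminus\{k\}}(1-x_l^2)^2$ and
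$$\mathcal E_k=\mathbb E_Z\int w_k\,(1-x_k^2)^3\,(\partial_kf(x,Z))^2\,dx .$$
Apply (7.3) in the variable $x_k$ with $\omega(t)=(1+\theta_kt)(1-t^2)^2$. This gives $\beta_{kk}\ge\kappa2^{-r}\mathcal E_k$.

Next, $\alpha_k$ is affine in $\theta_k$, and $-\big(t(1-t^2)^2\big)'=\tfrac16\big((1-t^2)^3\big)''$. Applying (7.3) with $\omega(t)=(1-t^2)^3$ gives $\partial\alpha_k/\partial\theta_k\ge\kappa2^{-r}\mathcal E_k/6$. Given the other coordinates of $\theta$, the event $|\alpha_k|<\kappa2^{-r}\mathcal E_k/(24r)$ therefore has probability at most $1/(2r)$. By a union bound, for a set of $\theta$ of probability at least $\tfrac12$,
$$\min(\beta_{kk},|\alpha_k|)\ge c\,\mathcal E_k\quad\text{for all }k\in A. \tag{7.4}$$

*Step 3: from $\mathcal E_k$ to influence.* Fix all variables except $x_k$. Let $g$ be the resulting section of $f$, and let $e=\int(1-t^2)^3g'(t)^2dt$. By Cauchy–Schwarz, $(g(t)-g(0))^2\le e/(1-|t|)^2$. Hence
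$$\int_{-1}^1(g(t)-g(0))^2dt\le2\int_0^1\min(B^2,e/t^2)\,dt\le\min(2B^2,4B\sqrt e)\le Ce^{1/5}.$$
The conditional variance is at most the mean squared deviation from $g(0)$. Using (2.1) and then Hölder's inequality,
$$I_k(f)\le C\,\mathbb E_Z\int e^{1/5}\,dx_{A\setminus\{k\}}\le C\,\mathcal E_k^{1/5}\Big(\int w_k^{-1/4}\Big)^{4/5}.$$
The last integral is finite, so $\mathcal E_k\ge cI_k(f)^5$. On the event (7.4), all $\beta_{kk}$ and $|\alpha_k|$ are thus at least $\iota:=cI_A(f)^5$. We may assume $\iota>0$.

*Step 4: choosing a matching.* Fix $\theta$ satisfying (7.4). Form the graph on $A$ whose edges are the pairs with $|\beta_{jk}|\ge\iota/(2r)$. Let $M$ be a maximal matching in this graph, and let $T=T(M)$.

If $T$ is empty, the term of $M$ in (3.1) is at least $v\,(\iota/2r)^r$. Otherwise, no edge joins two elements of $T$, and diagonal dominance gives $\beta_T\succeq(\iota/2)\,\mathrm{Id}$. Then $\mathrm{adj}(\beta_T)\succeq(\iota/2)^{|T|-1}\mathrm{Id}$, and the term of $M$ is at least
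$$(\iota/2r)^{2|M|}(\iota/2)^{|T|-1}\iota^2\ge(\iota/2r)^{r+1}.$$

On $\mathcal U$ we have $v_f\ge c$ and $v_f'\ge c$, and $\iota$ is bounded above. The other terms of $\Psi$ are nonnegative, so
$$\bar\Psi_f(u)\ge c\,I_A(f)^{5(r+1)}\quad\text{for }u\in\mathcal U. \tag{7.5}$$
Since $\bar\Psi_f\ge0$ at all other levels, (7.2) gives the lower bound. □

## 8. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* There are at most $d^r$ nonempty sets of size at most $r$. By Hoeffding's inequality, with probability at least $1-\delta$ all of them satisfy $|\hat\tau_A-\tau_A|\le\lambda$. We work on this event.

A reported set has $\tau_A>\lambda>0$, so it is jointly used. If $A$ is $(\varepsilon,\rho)$-strong, so is each of its singletons. By Theorem 3.1, their means are all at least $c\rho\varepsilon^{5(r+1)}$, which exceeds $3\lambda$ under (4.1). So $A$ passes both stages.

Finally, each $k\in\hat S$ has $\lambda<\tau_{\{k\}}\le C\,\Pi(k\in S(f))$. Summing over $k$ and using $\lambda\ge c/\sqrt N$ gives part 3. □

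*Proof of Corollary 4.1.* On the same event, $\hat{\mathcal A}$ consists exactly of the nonempty sets of size at most $r$ that lie in some $S_g$.

In case (a), the supports are the maximal members of $\hat{\mathcal A}$.

In case (b), a set that lies in no $S_g$ has a subset of size at most $G$ with the same property: take one element outside each $S_g$. So the supports are the maximal sets all of whose nonempty subsets of size at most $r$ belong to $\hat{\mathcal A}$.

In case (c), view the pairs in $\hat{\mathcal A}$ as a graph on $\hat S$. The closed neighborhood of $k$ is the union of the supports containing $k$. If $k$ is private, this is a clique. Otherwise it contains private features of two groups, and these are not adjacent. So the private features are those whose closed neighborhoods are cliques, and these neighborhoods are the supports. □

*Proof of Theorem 4.2.* Additive constants do not affect choices, so we may assume that the consumers who use all of $A$ have utility exactly $f_*$. Let $\rho_*\ge\rho$ be their share, and let $W=H_A(X_3,\dots,X_{r+3})$. All other consumers have $\bar\Psi_f=0$ by Step 1 above. Conditioning on $U_1=u$ as in Lemma 3.1, and writing $f_i=f_*(X_i)$,
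$$\mathbb E[WY_1\mid X_1,X_2]=\rho_*\int\phi(u-f_1)\,\Phi(u-f_2)\,\bar\Psi_{f_*}(u)\,v_{f_*}(u)^{m-r-3}\,du .$$
The formula for $Y_2$ exchanges $f_1$ and $f_2$. In the logit model,
$$\phi(u-f_1)\Phi(u-f_2)=e^{f_1}\,e^{-u}\exp\{-e^{-u}(e^{f_1}+e^{f_2})\},$$
which is $e^{f_1}$ times a symmetric function of $(f_1,f_2)$. Therefore
$$\mathbb E[WY_1\mid X_1,X_2]=\omega\,\sigma(\Delta f_*),\qquad \mathbb E[WY_2\mid X_1,X_2]=\omega\,\sigma(-\Delta f_*),$$
for a common weight $\omega=\omega(X_1,X_2)$. Since $\bar\Psi_{f_*}$ is nonnegative, bounded and satisfies (7.5), we have $c\rho\varepsilon^{5(r+1)}\le\omega\le C$.

From here on, constants may depend on $s,\varepsilon,\rho$. The excess risk $\mathcal R(g)=\mathbb E(\ell_g-\ell_{f_*})$ is the expectation of $\omega$ times the Kullback–Leibler divergence between the Bernoulli laws with means $\sigma(\Delta f_*)$ and $\sigma(\Delta g)$. Both arguments lie in $[-B,B]$. So $\mathcal R(g)$ is within constant factors of
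$$\mathbb E(\Delta g-\Delta f_*)^2=2\,\mathrm{Var}\big(g(X)-f_*(X)\big).$$
Also $|\ell_g-\ell_{f_*}|\le C|\Delta g-\Delta f_*|$. Thus $\ell_g-\ell_{f_*}$ is bounded and has variance at most $C\mathcal R(g)$.

Let $\mathcal N$ be the net. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$, the empirical excess risk of every $g\in\mathcal N$ is within $\tfrac12\mathcal R(g)+C(\log|\mathcal N|+t)/N$ of $\mathcal R(g)$. Integrating over $t$,
$$\mathbb E\,\mathcal R(\hat f)\le3\min_{g\in\mathcal N}\mathcal R(g)+C(1+\log|\mathcal N|)/N .$$
Guntuboyina and Sen (2013) show that the uniformly bounded convex functions on an $s$-dimensional cube have $L^2$ metric entropy at most $C\eta^{-s/2}$ at radius $\eta$. The density of $X_S$ is bounded, so the minimum above is at most $C\eta^2$. Taking $\eta=N^{-2/(s+4)}$ completes the proof. □

## 9. Proof of Theorem 5.1

We give each consumer two extra features chosen at random. When $d$ is large, these act like additional noise whose law we can design. We then design the law so that all evidence of joint use cancels.

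### 9.1. Reduction to templates

A *template* is a continuous nonnegative function $h(x,z)$ on $[-1,1]^r\times[-1,1]^2$ that depends on every $x_k$. Let $Z$ be uniform on $[-1,1]^2$, and let $F_x$ be the distribution function of $h(x,Z)+\epsilon$. Averaged over the $z$ coordinates of the items, the probability of choosing item 1 is
$$P_h(x^1,\dots,x^m)=\int\prod_{i=2}^mF_{x^i}\,dF_{x^1}. \tag{9.1}$$
Call a finitely supported distribution $\nu$ on templates *$m$-balanced* if $\mathbb E_\nu P_h$ is a polynomial in the variables $x^i_k$, none of whose monomials involves all $r$ features $k$.

**Lemma 9.1.** *Suppose $\nu$ is $m$-balanced for all $2\le m\le m_0$, and its templates are concave (respectively, quasi-concave). Then there are populations of concave (respectively, quasi-concave) utilities satisfying parts 1–3 of Theorem 5.1 for all $m\le m_0$, with constants depending only on $\nu$, $m_0$ and $\phi$.*

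*Proof.* Choose $D=\lfloor(d-r)/2\rfloor$ disjoint pairs of features outside $A$, with coordinates $z_1,\dots,z_D$. For $T\subset A$, let $x_{[T]}$ be $x$ with its coordinates outside $T$ set to zero. A consumer has utility $h(x_{[T]},z_l)$, where $h\sim\nu$, $l$ is uniform on $\{1,\dots,D\}$, and $h,l,T$ are independent. Under $\Pi_1$, $T$ is uniform among the sets with $r-|T|$ even. Under $\Pi_0$, it is uniform among those with $r-|T|$ odd.

Only $\Pi_1$ allows $T=A$, and it does so with probability $2^{1-r}$. There are finitely many templates, so parts 1 and 2 hold with $B$ and $\varepsilon$ independent of $d$.

Consider the difference between the probabilities of choosing item 1 under $\Pi_1$ and $\Pi_0$, as a function of the menu. Given the $A$ coordinates of the menu, it is an average over $l$ of $D$ independent terms in $[-1,1]$. Each term has mean
$$2^{1-r}\sum_{T\subset A}(-1)^{r-|T|}\,\mathbb E_\nu P_h(x^1_{[T]},\dots,x^m_{[T]}).$$
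This is zero, because a monomial that omits feature $k$ takes the same value at $T$ and at $T\cup\{k\}$. So the difference has mean square at most $1/D$. The same holds for each item.

Utilities are bounded and $\phi$ is positive, so all choice probabilities exceed some $p_0>0$ that does not depend on $d$. The Kullback–Leibler divergence for one purchase is at most its $\chi^2$ divergence, which is at most $m/(p_0D)$. Since $D\ge d/(r+3)$, Pinsker's inequality gives part 3. □

### 9.2. Three integrals

Suppose that a template has
$$F_x(u)=F_0(u)+\sum_{k=1}^r\big(L_k(u)\,x_k+Q_k(u)\,x_k^2\big). \tag{9.2}$$
The coefficients are finite linear combinations of continuous distribution functions. They are therefore continuous and of bounded variation, and $L_k,Q_k$ vanish at $\pm\infty$. Put $Q=\prod_kQ_k$, and let $Q_{-k}$ and $Q_{-jk}$ omit the indicated factors. Define
$$J_1=\int Q\,dF_0,\qquad J_2=\sum_j\int Q\,dQ_j,\qquad J_3=\sum_j\int Q_{-j}\,d(L_j^2).$$

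**Lemma 9.2.** *Suppose a finite mixture of templates of the form (9.2) has $\mathbb EJ_1=\mathbb EJ_2=\mathbb EJ_3=0$. Apply a uniformly random permutation and independent random sign changes to $x_1,\dots,x_r$. The resulting distribution is $m$-balanced for every $m\le r+1$.*

*Proof.* Expand (9.1). Each item contributes a factor $1$, $x_k$ or $x_k^2$ for a single feature $k$. The sign changes remove every monomial whose total degree in some feature is odd. Consider a remaining monomial that involves all $r$ features. There is none if $m<r$.

If $m=r$, each item contributes the square of a different feature. After averaging over permutations, the coefficient is a multiple of $\sum_k\int Q_{-k}\,dQ_k=\int dQ=0$.

If $m=r+1$, there are three patterns, according to what the exceptional items contribute. All other items contribute squares of distinct features. After averaging over permutations, the coefficient is a fixed multiple of an entry of the following table.

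| Exceptional items | Item 1 is exceptional | Item 1 is not exceptional |
|---|---|---|
| one contributes $1$ | $\int Q\,dF_0=J_1$ | $\sum_k\int F_0Q_{-k}\,dQ_k=-J_1$ |
| two contribute $x_j^2$ | $\sum_j\int Q\,dQ_j=J_2$ | $\sum_{j\ne k}\int Q_jQ_{-k}\,dQ_k=-2J_2$ |
| two contribute $x_j$ | $\sum_j\int Q_{-j}L_j\,dL_j=J_3/2$ | $\sum_{j\ne k}\int L_j^2Q_{-jk}\,dQ_k=-J_3$ |

The right column follows by integration by parts. Its three sums equal $\int F_0\,dQ$, $\int(\sum_jQ_j)\,dQ-J_2$ and $\sum_j\int L_j^2\,dQ_{-j}$. Every entry has mean zero under the mixture. □

### 9.3. Concave templates

Let $w(t)=\min(t,1-t)$ on $[0,1]$. Let $\ell$ and $q$ be continuous piecewise linear functions such that

- $\ell=0$ outside $[\frac18,\frac78]$, and $\ell\ge1$ on $[\frac14,\frac34]$;
- $q=w$ outside $[\frac14,\frac34]$.

The function $q$ may be negative inside $[\frac14,\frac34]$. Define
$$\mathcal F(t,x)=t+\eta\,\ell(t)\,x_1+\eta^3\Big(q(t)\,x_1^2+w(t)\sum_{k\ge2}x_k^2\Big).$$

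**Lemma 9.3.** *For all sufficiently small $\eta>0$, there are a concave template $h$ and a continuous increasing bijection $t:[0,u_*]\to[0,1]$ such that $\mathbb P(h(x,Z)\le u)=\mathcal F(t(u),x)$ for all $u\in[0,u_*]$ and all $x$.*

*Proof.* For small $\eta$, the one-sided derivatives of $\mathcal F$ in $t$ are at least $\frac12$. So $V=\sqrt{1-\mathcal F}$ decreases strictly from 1 to 0 as $t$ goes from 0 to 1. We will choose $t(u)$ so that $V(t(u),x)$ is jointly concave in $(u,x)$. We first do this on separate ranges of $t$.

*The range $[0,\frac18]$.* Here $\mathcal F=t\,g(x)$ with $g=1+\eta^3|x|^2$. Take $t=u^2$. By the Schur complement, $u^2g(x)$ is convex when $g\nabla^2g\succeq2\nabla g\nabla g^\top$, which holds if $4r\eta^3\le1$. Then $1-\mathcal F$ is concave, and so is $V$.

*The range $[\frac78,1]$.* Here $V=\sqrt{(1-t)(1-\eta^3|x|^2)}$ is a geometric mean of nonnegative concave functions. It is concave with $t$ affine in $u$.

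*The range $[\frac18,\frac78]$.* We claim that $\nabla_x^2V\prec0$ here. Since $V\le1$,
$$-2V\,\nabla^2_xV=\nabla_x^2\mathcal F+\frac{\nabla_x\mathcal F\,\nabla_x\mathcal F^\top}{2V^2}\succeq\nabla_x^2\mathcal F+\tfrac12\nabla_x\mathcal F\,\nabla_x\mathcal F^\top .$$
Outside $[\frac14,\frac34]$, the matrix $\nabla_x^2\mathcal F=2\eta^3w\,\mathrm{Id}$ is already positive definite. Inside, we have $w\ge\frac14$, $\partial_1\mathcal F=\eta\ell+O(\eta^3)$, and $\partial_k\mathcal F=O(\eta^3)$ for $k\ge2$. By the inequality $(a+b)^2\ge a^2/2-b^2$, the quadratic form of the right side at $y=(y_1,y')$ is at least
$$\big(\tfrac14\eta^2-O(\eta^3)\big)y_1^2+\big(\tfrac12\eta^3-O(\eta^6)\big)|y'|^2 .$$
This proves the claim for small $\eta$.

Split the range into closed intervals on which $\ell,q,w$ are linear. On each we use the classical exponential change of scale (see Kannai, 1977), namely $t=-\gamma^{-1}\log(-u)$ with $u<0$. It satisfies $t''=\gamma t'^2$, so the Hessian of $V(t(u),x)$ is congruent to
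$$\begin{pmatrix}V_{tt}+\gamma V_t&\nabla_xV_t^\top\\ \nabla_xV_t&\nabla_x^2V\end{pmatrix}.$$
Since $V_t<0$ and $\nabla_x^2V\prec0$ on a compact set, this matrix is negative definite for large $\gamma$.

*Joining the ranges.* Increasing affine changes of $u$ preserve concavity on each piece. Place the pieces one after another. At each junction, $\partial_uV$ is bounded on the left and strictly negative on the right, uniformly in $x$. Proceeding from left to right, compress each piece until the right derivative at its starting point is at most the left derivative, for every $x$. Along any line crossing a junction, the slope then jumps downward. The resulting function $\tilde V(u,x)$ is therefore concave on $[0,u_*]\times[-1,1]^r$.

*The template.* Let $\zeta(z)=(1+\max(z_1,z_2))/2$. It is convex, and $\mathbb P(\zeta(Z)\le y)=y^2$ for $y\in[0,1]$. Define $h(x,z)$ as the unique $u$ with $\tilde V(u,x)=\zeta(z)$. This function is continuous. It is concave because it is the largest $u$ in the fiber over $(x,z)$ of the convex set $\{(x,z,u):\zeta(z)\le\tilde V(u,x)\}$. Finally,
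$$\mathbb P(h(x,Z)\le u)=1-\tilde V(u,x)^2=\mathcal F(t(u),x).$$
This law depends on every $x_k$, so $h$ does too. □

### 9.4. Completing the proof

*The concave case.* First compute $J_1,J_2,J_3$ for the law of $h(x,Z)$ without noise, which has the form (9.2). The integrals are unchanged by the substitution $t=t(u)$. Up to positive powers of $\eta$, they equal
$$j_1=\int_0^1q\,w^{r-1}dt,\qquad j_2=\int_0^1q\,w^{r-1}\,d\big(q+(r-1)w\big),\qquad j_3=-\int_0^1\ell^2\,d(w^{r-1}).$$

Fix one admissible function $\ell_0$. Choose each of $e_1,e_2$ to be either the tent function on $[\frac14,\frac12]$ or the tent function on $[\frac12,\frac34]$. Take $q=w\pm\mu e_1$ and $\ell=\ell_0+\mu e_2$. As $\mu\to\infty$,
$$j_1=\pm\mu\int e_1w^{r-1}dt+O(1),\qquad j_2=-\frac{\mu^2}2\int e_1^2\,d(w^{r-1})+O(\mu),\qquad j_3=-\mu^2\int e_2^2\,d(w^{r-1})+O(\mu).$$
Since $r\ge2$, the function $w^{r-1}$ is strictly increasing on the first interval and strictly decreasing on the second. For a large fixed $\mu$, the eight choices of sign, $e_1$ and $e_2$ therefore put $(j_1,j_2,j_3)$ in the eight open orthants of $\mathbb R^3$. Now fix $\eta$ so that Lemma 9.3 applies to all eight.

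Next restore the noise, and replace each template $h$ by $\Gamma h$ for a large constant $\Gamma$. Scaling and convolution with $\phi$ preserve the form (9.2). The law of $h(x,Z)$ has no atoms, so as $\Gamma\to\infty$ the polynomial $P_{\Gamma h}$ converges pointwise to its noiseless counterpart. The degrees are bounded, so the coefficients converge too.

By the left column of the table, $J_1,J_2,J_3$ are fixed linear combinations of these coefficients for $m=r+1$. For some finite $\Gamma$, depending only on $r$ and $\phi$, the eight vectors $(J_1,J_2,J_3)$ thus still lie in the eight open orthants. No linear functional is positive on all of them, so their convex hull contains the origin. Lemmas 9.2 and 9.1 now prove the theorem for concave utilities.

*The quasi-concave case.* For uniformly random signs $\xi_k$, let $y(x)=\sum_k\xi_kx_k/(2r)$. Define $h(x,z)$ as the unique $t\in[0,1]$ with
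$$t+y(x)\,t(1-t)=(1+z_1)/2 .$$
Its upper level sets are intersections of the cube with half-spaces, so $h$ is quasi-concave. Such nonparallel flat level sets are the classical example of convex preferences with no concave representation (Kannai, 1977).

The distribution function of $h(x,Z)$ is $t+y(x)t(1-t)$. After adding noise, $F_x=F_0+y(x)L$ for some $L$ that vanishes at $\pm\infty$. The terms of degree $m$ in (9.1) carry the factor $\int L^{m-1}dL=0$, so $P_h$ has degree at most $m-1$. Averaging over the signs leaves only monomials of even degree in each feature. Such a monomial needs degree at least $2r$ to involve all $r$ features. Hence the distribution of $h$ is $m$-balanced for $m\le2r$, and Lemma 9.1 applies. □

*Proof of Proposition 5.1.* Write $t=x_{r+1}$. Choose distinct points $t_1,\dots,t_r\in(-1,1)$, and choose $\eta\in(0,\frac12)$ so that the intervals $|t-t_k|\le\sqrt{2\eta}$ are disjoint. For $T\subset A$, let
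$$f_T=2+\min\Big\{-t^2,\ \min_{k\in T}\big[-t^2+(t-t_k)^2-\eta(1+x_k)\big]\Big\}.$$
Each expression in square brackets is affine, so $f_T$ is concave. For $k\in A$, it depends on $x_k$ exactly when $k\in T$. Adding $k$ to $T$ changes $f_T$ only where $t$ lies in the $k$th interval.

A menu of fewer than $r$ items misses one of the intervals, say the $k$th. On that menu, $f_T$ and $f_{T\cup\{k\}}$ agree. The uniform mixtures over even $r-|T|$ and over odd $r-|T|$ therefore have the same choice probabilities. Only the first contains $f_A$. □
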